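# THE CHOICE OF KERNEL IN NONPARAMETRIC GLS: WORST-CASE SIZE AND EFFICIENCY

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study generalized least squares (GLS) with kernel estimates of the error variances, allowing variances too irregular to be estimated consistently. The regression is polynomial, the design is regular, the errors are independent, and the bandwidth does not shrink too fast. For variances in $[1,\kappa]$ and bounded eighth moments, we find the exact asymptotic worst-case size of the usual t test. It depends only on $\kappa$ and the kernel.

With the double exponential kernel and one or two conditioning variables, the test keeps its asymptotic level and GLS is asymptotically never less efficient than least squares. With one conditioning variable and the normal, Epanechnikov or uniform kernel, the variance of GLS can exceed both its reported value and the variance of least squares. The worst factors have exact orders $\sqrt{\log\kappa}$, $\sqrt\kappa$ and $\kappa/\log\kappa$. For symmetric errors and one conditioning variable, the double exponential kernel controls the test without any moment or scale restriction, provided an observable leverage statistic tends to zero.

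## 1. Introduction

A natural way to handle heteroskedasticity of unknown form is to estimate the conditional variance by kernel smoothing and to weight the observations by its reciprocal. Singh, Ullah and Carter (1985, Section 5.2) did this for a quadratic earnings equation, using the normal kernel. They obtained smaller standard errors than with least squares (LS) and concluded that GLS was the better estimator. They also stressed that nothing had been assumed about the form of the heteroskedasticity.

Suppose this last point is taken literally. The variances may then change within a smoothing window, and the kernel estimate need not be close to them. Are the reported standard errors still large enough, and is GLS still as good as LS? We show that the answer depends on the shape of the kernel, which plays no part in the usual first-order theory of this estimator.

Carroll (1982) and Robinson (1987) showed that nonparametric weights can match the true weights asymptotically, and Xu and Phillips (2008) did so for time-varying variances. Robinson needs no smoothness. In all three papers, however, the variance function is fixed as the sample grows and is estimated consistently.

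Work on incorrect weights changes the procedure instead. Romano and Wolf (2017) use the robust standard errors of White (1980). Cragg (1983), DiCiccio, Romano and Wolf (2019), Chaudhuri and Renault (2023), and Young and Shah (2024) protect efficiency by choosing instruments, combinations or weights that minimize an estimated sandwich variance. Bryan, Zhou and Li (2024) ask which fixed weights improve on LS.

Closest to our subject are weights computed from disjoint groups, as in Fuller and Rao (1978) and the robust mean estimator of Minsker and Ndaoud (2021). Averaging within groups is a conditional expectation, so the ratio in the first part of (2.4) below is automatically one; compare Young and Shah (2024, Proposition 1). This argument is unavailable for a moving window.

In this paper we reduce the worst case over all variance sequences with a given range to a variational problem for the kernel. We solve it for the double exponential kernel in one and two dimensions. We solve it up to absolute constants for every symmetric log-concave kernel on the line. For symmetric errors and the double exponential kernel on the line, we then remove all moment and scale conditions.

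Section 2 defines the estimators and gives the assumptions. The results are stated in Section 3 and proved in Section 4. Section 5 applies them to alternating variances and to errors without a variance.

## 2. The kernel GLS estimator and two constants of the kernel

Let
$$y_i=x_i'\delta+u_i,\qquad x_i=x(z_i),\qquad i=1,\dots,n,$$
where the $z_i\in[0,1]^q$ are nonrandom and $x(\cdot)$ is a fixed vector of linearly independent polynomials. The design and the error distributions may change with $n$. For a kernel $K$ and a bandwidth $h$, the variance estimator of Singh, Ullah and Carter is
$$\hat V_i=\sum_jp_{ij}y_j^2-\Big(\sum_jp_{ij}y_j\Big)^2,\qquad p_{ij}=\frac{K((z_j-z_i)/h)}{\sum_lK((z_l-z_i)/h)}.\tag{2.1}$$
The reported covariance matrix, the GLS estimator and the t ratio for a fixed $a\ne0$ are
$$\hat B=\Big(\sum_i\frac{x_ix_i'}{\hat V_i}\Big)^{-1},\qquad \hat\delta=\hat B\sum_i\frac{x_iy_i}{\hat V_i},\qquad t=\frac{a'(\hat\delta-\delta)}{(a'\hat Ba)^{1/2}}.\tag{2.2}$$
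The proofs show that these are well defined with probability tending to one. Put $k=nh^q$. We assume the following throughout.

**(K)** $K$ is a Riemann integrable probability density on $\mathbb R^q$, even in each coordinate, with $K(v)\le Ae^{-|v|/A}$ for some $A$.

**(H)** $h\to0$ and $k/(\sqrt n\log n)\to\infty$.

**(D)** There is a continuous positive density $f$ on $[0,1]^q$ with this property. For each $\varepsilon>0$, the number of design points in a cube $Q\subset[0,1]^q$ is $(1+o(1))n\int_Qf$, uniformly over cubes of side at least $\varepsilon h$.

For $q=1$, (H) allows the customary $h\propto n^{-1/5}$. Under (H), condition (D) holds for regular grids, and almost surely for independent draws from $f$.

Fix $M\ge105$. Let $\mathcal U_\kappa$ be the class of independent, mean-zero errors with variances $\sigma_i^2\in[1,\kappa]$ and $Eu_i^8\le M\sigma_i^8$. It includes normal errors, and neighbouring variances need not be related. Define
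$$V_i=\sum_jp_{ij}\sigma_j^2,\qquad B=\Big(\sum_i\frac{x_ix_i'}{V_i}\Big)^{-1},\qquad \Omega=B\Big(\sum_i\frac{x_ix_i'\sigma_i^2}{V_i^2}\Big)B.\tag{2.3}$$

A *smooth competitor* is a linear unbiased estimator $n^{-1}\sum g_n(z_i)y_i$ of $a'\delta$, where the nonrandom functions $g_n$ are uniformly bounded and equicontinuous. Examples are LS, weighted LS with any fixed continuous positive weight function, and convex combinations of these.

Finally, let $S:\mathbb R^q\to[1,\kappa]$ be measurable and periodic in each coordinate, with any period. Write $V=K*S$, and let $\langle\cdot\rangle$ denote the average over a period. Set
$$R_\kappa=\sup_S\frac{\langle S/V^2\rangle}{\langle 1/V\rangle},\qquad L_\kappa=\sup_S\frac{\langle S/V^2\rangle}{\langle S\rangle\langle 1/V\rangle^2}.\tag{2.4}$$
By mollification, smooth $S$ give the same suprema. Since $\langle S\rangle\langle1/V\rangle=\langle V\rangle\langle1/V\rangle\ge1$, we have $1\le L_\kappa\le R_\kappa\le\kappa$.

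## 3. Worst-case size and efficiency of kernel GLS

Let $\bar\Phi$ be the standard normal upper tail, and fix a critical value $c>0$.

### 3.1 Bounded heteroskedasticity of arbitrary form

**Theorem 3.1.** *Assume (K), (H) and (D), and fix $\delta$ and $\kappa\ge1$. All suprema below are over $\mathcal U_\kappa$.*

*(i) Uniformly over $\mathcal U_\kappa$, $a'(\hat\delta-\delta)/(a'\Omega a)^{1/2}\to N(0,1)$ in distribution, and $a'\hat Ba/a'Ba\to1$ in probability.*

*(ii) We have*
$$\sup\frac{a'\Omega a}{a'Ba}\to R_\kappa,\qquad \sup P(|t|>c)\to2\bar\Phi\big(c/\sqrt{R_\kappa}\big).\tag{3.1}$$

*(iii) For every smooth competitor $\tilde\theta$,*
$$\limsup_n\ \sup\frac{a'Ba}{\operatorname{var}\tilde\theta}\le1.\tag{3.2}$$
*If $\tilde\theta$ is LS, every limit point of $\sup(a'\Omega a/\operatorname{var}\tilde\theta)$ lies in $[L_\kappa,R_\kappa]$.*

**Remark 3.1.** By (3.2), the variance reported by GLS is asymptotically at most the true variance of LS for every kernel. This holds even when GLS is the worse estimator. The value of the comparison depends on $R_\kappa$.

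**Theorem 3.2.** *Let $K(v)=2^{-q}\exp(-|v_1|-\dots-|v_q|)$. If $q=1$ or $q=2$, then*
$$R_\kappa=L_\kappa=1\quad\text{for every }\kappa\ge1.\tag{3.3}$$
*On the other hand, there is a $\kappa$ for which $L_\kappa>1$ for all sufficiently large $q$.*

**Remark 3.2.** For this kernel and $q\le2$, the two theorems give the following asymptotic ordering, uniformly over $\mathcal U_\kappa$:
$$\text{variance of GLS}\ \le\ \text{reported variance}\ \le\ \text{variance of any smooth competitor}.$$
Neither a sandwich correction nor a choice between estimators is needed. If the variances come from a fixed continuous function, GLS with the true weights is itself a smooth competitor, so full efficiency is retained. We do not know the first dimension in which (3.3) fails.

For a symmetric log-concave kernel on the line, let $\bar F(v)=\int_v^\infty K$. Define $r$, $J$ and $H_\kappa$ by
$$\bar F(r)=\frac1{2\kappa},\qquad J=1+K(0)\int_0^r\frac{dv}{\bar F(v)},\qquad H_\kappa=\frac\kappa J.\tag{3.4}$$

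**Theorem 3.3.** *For $q=1$, every symmetric log-concave density $K$ and every $\kappa\ge1$,*
$$H_\kappa/500\le L_\kappa\le R_\kappa\le28H_\kappa.\tag{3.5}$$

**Remark 3.3.** Evaluating (3.4) gives the following values, where $\sim$ refers to $\kappa\to\infty$.

| Kernel | $H_\kappa$ |
|---|---|
| double exponential | $1$ |
| normal | $\sim\sqrt{\pi\log\kappa}$ |
| Epanechnikov | $\sim\sqrt{2\kappa/3}$ |
| uniform | $\kappa/(1+\log\kappa)$ |

Since $dJ/d\kappa=2K(0)\bar F(r)/K(r)$, the quantity $H_\kappa$ is bounded exactly when the nondecreasing hazard rate $K/\bar F$ is bounded. For every other symmetric log-concave kernel, the limiting size in (3.1) tends to one as $\kappa\to\infty$, and the loss relative to LS is unbounded. For the normal kernel the growth is very slow, and we do not suggest that it affects the earnings estimates of Singh, Ullah and Carter.

### 3.2 Symmetric errors without moment or scale restrictions

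Let $\mathcal S$ be the class of all independent errors that are symmetric about zero and have no atom there. Define the observable statistic
$$\hat\ell=k\max_i\,x_i'\hat Bx_i/\hat V_i .$$
It is the largest GLS leverage, scaled by the order of the number of observations in a window.

**Theorem 3.4.** *Let $q=1$ and $K(v)=e^{-|v|}/2$, and assume (H) and (D). Take suprema over $\mathcal S$ and over all $\delta$. There is a constant $C$, depending only on $f$ and $x(\cdot)$, such that*
$$\limsup_n\ \sup P(|t|>c)\le2e^{-c^2/C}.\tag{3.6}$$
*Moreover, for every sequence $\eta_n\to0$,*
$$\limsup_n\ \sup P(|t|>c,\ \hat\ell\le\eta_n)\le2\bar\Phi(c).\tag{3.7}$$

**Remark 3.4.** For the normal, Epanechnikov and uniform kernels, the left side of (3.6) equals one for every $c$. So does the left side of (3.7) with $\eta_n=\sqrt h$. Indeed, the worst case in (3.1) is approached with normal errors, for which $\hat\ell=O_p(h)$, and $\kappa$ may be taken arbitrarily large.

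## 4. Proofs of the Theorems in Section 3

The letter $C$ denotes constants that may change from line to line, and $n$ is taken large. By *cells* we mean a partition of $[0,1]^q$ into equal cubes of side between $\varepsilon h$ and $2\varepsilon h$.

Let $D_i$ be the denominator of $p_{ij}$. Each orthant has $K$-mass $2^{-q}$, so Riemann sums over cells, with (K) and (D), give
$$k/C\le D_i\le Ck,\qquad p_{ij}\le Ck^{-1}e^{-|z_i-z_j|/(Ch)}.\tag{4.1}$$
Call a design point *interior* if it is at least $\sqrt h$ from the boundary. All but $o(n)$ points are interior. The same Riemann sums show that $D_i/k-f(z_i)\to0$ and $\sum_lp_{li}\to1$, uniformly over interior points.

Write $m_j=x_j'\delta$, $\bar m_i=\sum_jp_{ij}m_j$ and $\bar u_i=\sum_jp_{ij}u_j$. Put
$$T_i=\sum_jp_{ij}(m_j-\bar m_i)^2,\qquad G_i=\sum_jp_{ij}(m_j-\bar m_i)u_j.$$
Then
$$\hat V_i=T_i+\sum_jp_{ij}u_j^2+2G_i-\bar u_i^2.\tag{4.2}$$

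**Proof of Theorem 3.1.** Uniformity is obtained by arguing along an arbitrary sequence of error distributions in $\mathcal U_\kappa$.

(i) By (4.1), $\max T_i=O(h^2)$. Set $W_i=V_i+T_i\ge1$ and
$$\xi_{ij}=u_j^2-\sigma_j^2+2(m_j-\bar m_i)u_j,\qquad \Delta_i=\hat V_i-W_i=\sum_jp_{ij}\xi_{ij}-\bar u_i^2.$$
The Marcinkiewicz–Zygmund inequality gives $E\bar u_i^8\le C/k^4$ and $E\Delta_i^4\le C/k^2$. As $n/k^2\to0$, it follows that $\max|\Delta_i|=o_p(1)$. The eigenvalues of $nB$ and $n\Omega$ are bounded away from zero and infinity, and hence $n(\hat B-B)=o_p(1)$.

With probability tending to one, for all $i$,
$$\hat V_i^{-1}=W_i^{-1}-W_i^{-2}\sum_jp_{ij}\xi_{ij}+O(\Delta_i^2+\bar u_i^2).$$
Multiply by $x_iu_i$ and sum. The remainder contributes $O_p(n/k)$ by the Cauchy–Schwarz inequality. The terms with $j=i$ in the double sum also contribute $O_p(n/k)$.

The terms with $j\ne i$ have mean zero, and two of them are uncorrelated unless they involve the same pair of indices. Their sum therefore has variance at most $C\sum p_{ij}^2\le Cn/k$. Replacing $W_i$ by $V_i$ in the leading term changes it by $O_p(h^2\sqrt n)$. Thus
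$$\sum_ix_iu_i/\hat V_i=\sum_ix_iu_i/V_i+o_p(\sqrt n),$$
and Lyapunov's theorem proves (i).

(ii) Put $\psi(z)=n\,a'Bx(z)$ and $\psi_i=\psi(z_i)$. These polynomials have bounded coefficients, and
$$n(a'\Omega a-R_\kappa a'Ba)=\frac1n\sum_i\psi_i^2\Big(\frac{\sigma_i^2}{V_i^2}-\frac{R_\kappa}{V_i}\Big).\tag{4.3}$$
Let $s(z)$ be the mean of the $\sigma_j^2$ in the cell containing $z$, with $s=1$ outside the unit cube. Let $v=K_h*s$, where $K_h=h^{-q}K(\cdot/h)$.

By (D) and the Riemann integrability of $K$, we have $|V_i-v(z)|\le\eta(\varepsilon)+o(1)$ whenever $z_i$ is interior and $z$ is in its cell. Here $\eta(\varepsilon)\to0$ as $\varepsilon\to0$. Hence (4.3) equals
$$\int\psi^2f\,\big(s/v^2-R_\kappa/v\big)\,dz+O(\eta(\varepsilon))+o(1).\tag{4.4}$$

Divide the unit cube into cubes $Q$ of fixed side $1/N$. Let $s_Q$ be the periodic extension of $s$ from $Q$, and let $v_Q=K_h*s_Q$. Applying (2.4) to $S(w)=s_Q(hw)$ gives
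$$\int_Q\big(s/v_Q^2-R_\kappa/v_Q\big)\le0.$$
Also $\int_Q|v-v_Q|\to0$, and the oscillation of $\psi^2f$ on $Q$ tends to zero uniformly as $N\to\infty$. Let $n\to\infty$, then $N\to\infty$, then $\varepsilon\to0$. The upper limit of (4.3) is then seen to be at most zero.

For the reverse bound, take any Riemann integrable periodic $S$ with values in $[1,\kappa]$, and normal errors with $\sigma_i^2=S(z_i/h)$. Then $V_i=V(z_i/h)+o(1)$ at interior points. For continuous $g$ and Riemann integrable periodic $\gamma$, (D) gives
$$n^{-1}\sum g(z_i)\gamma(z_i/h)\to\langle\gamma\rangle\int gf.$$
With $\Gamma=\int xx'f$, we obtain
$$nB\to\frac{\Gamma^{-1}}{\langle1/V\rangle},\qquad n\Omega\to\frac{\langle S/V^2\rangle}{\langle1/V\rangle^2}\,\Gamma^{-1},\qquad n\operatorname{var}\hat\delta_{LS}\to\langle S\rangle\Gamma^{-1}.\tag{4.5}$$
This proves the first limit in (3.1). The second follows from (i).

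(iii) Write $g_i=g_n(z_i)$. Unbiasedness gives $a=n^{-1}\sum g_ix_i$, so $a'Ba=n^{-1}\sum g_ix_i'Ba$. By the Cauchy–Schwarz inequality,
$$a'Ba\le n^{-2}\sum_ig_i^2V_i=n^{-2}\sum_j\sigma_j^2\sum_ip_{ij}g_i^2.$$
The inner sum is bounded, and equals $g_j^2+o(1)$ at interior points. The right side is therefore $\operatorname{var}\tilde\theta+o(1/n)$, which proves (3.2). The last assertion follows from (3.1), (3.2) and (4.5). □

**Proof of Theorem 3.2.** Let $S$ be smooth. For $q=1$ we use the inversion formula $S=V-V''$, familiar from deconvolution (Stefanski and Carroll, 1990). Integration by parts gives
$$\langle S/V^2\rangle=\langle1/V\rangle-2\langle V'^2/V^3\rangle\le\langle1/V\rangle.$$

For $q=2$ we have $S=(1-\partial_1^2)(1-\partial_2^2)V$. Put
$$b_1=\partial_1V/V,\qquad b_2=\partial_2V/V,\qquad b_3=\partial_1\partial_2V/V.$$
Since $\partial_1\partial_2V^{-2}=(6b_1b_2-2b_3)V^{-2}$, integration by parts gives
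$$\langle1/V\rangle-\langle S/V^2\rangle=2\big\langle(b_1^2+b_2^2+b_3^2-3b_1b_2b_3)/V\big\rangle.\tag{4.6}$$
The weak derivatives $\partial_1K$, $\partial_2K$ and $\partial_1\partial_2K$ all have absolute value $K$. As $S>0$, each $|b_l|\le1$. The inequality of the arithmetic and geometric means now gives
$$b_1^2+b_2^2+b_3^2\ge3|b_1b_2b_3|^{2/3}\ge3b_1b_2b_3.$$
So (4.6) is nonnegative, which proves (3.3).

For the last assertion we use Theorem 3.3, which is proved independently below. It supplies a $\kappa$ and a smooth periodic $S_0$ on the line for which the second ratio in (2.4) exceeds one under the normal kernel. Take
$$S(v)=S_0\big((v_1+\dots+v_q)/\sqrt{2q}\big).$$
The ratio for $S$ equals the one-dimensional ratio for $S_0$ when the kernel is the density of a standardized sum of $q$ double exponential variables. By the central limit theorem and bounded convergence, it tends to the ratio for the normal kernel. □

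**Proof of Theorem 3.3.** All quantities in (3.5) are unchanged by rescaling $K$, so assume $K(0)=1$. Then $K\le1$. By log-concavity the hazard rate $K/\bar F$ is nondecreasing, and it equals 2 at zero. In particular $K(v)\ge2\bar F(v)\ge1-2v\ge1/2$ on $[0,1/4]$.

*Upper bound.* Let $I$ be a closed interval of length $1/4$, and let $V_*=V(v_0)$ be the minimum of $V$ on $I$. Then $V_*\ge\frac12\int_IS$, so
$$\int_IS/V^2\le2/V_*.\tag{4.7}$$

Write $V_*=\kappa\bar F(b)$ with $-\infty\le b\le r$. Regard $S(v_0+\cdot)/\kappa$ as a test of size $\bar F(b)$ in the location family of $K$. This family has a monotone likelihood ratio. The Neyman–Pearson lemma and symmetry therefore give $V(v_0+w)\le\kappa\bar F(b-|w|)$. By monotonicity of the hazard rate,
$$\frac{V_*}{V(v_0+w)}\ge\frac{\bar F(b)}{\bar F(b-|w|)}\ge\frac{\bar F(r)}{\bar F(r-|w|)}.$$
The last expression decreases in $|w|$. Hence
$$\int_I\frac1V\ge\frac{J_0}{2\kappa V_*},\qquad J_0=\int_{r-1/4}^r\frac{dv}{\bar F(v)}\ge\frac14.\tag{4.8}$$

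For $v\ge0$ we have $\bar F(v+1/4)\le e^{-1/2}\bar F(v)$, so $J-1\le J_0+e^{-1/2}(J-1)$. It follows that $J\le1+3J_0\le7J_0$. Now (4.7) and (4.8) give
$$\int_IS/V^2\le28H_\kappa\int_I1/V.$$
Averaging over the position of $I$ proves $R_\kappa\le28H_\kappa$.

*Lower bound.* We place a narrow peak of variance at the centre of a quiet stretch. Note that $J\ge1+2r$. Let $S$ have period $2J$. On $[-J,J]$, put $S(v)=1$ if $1/(2\kappa)<|v|<r$, and $S(v)=\kappa$ otherwise.

For $|v|\le1/(2\kappa)$, adding the contributions of the background, the peak and the two tails gives
$$V(v)\le1+1+\kappa\{2\bar F(r)+|v|\}\le7/2.$$
Therefore $\int_{-J}^JS/V^2\ge4/49$.

For $0\le v\le J$, the contribution of $[r,2J-r]$ gives
$$V(v)\ge\kappa\{\bar F(r-v)-\bar F(2J-r-v)\}\ge\kappa\bar F(r-v)-1/2.$$
Since $V\ge1$, this implies $\kappa\bar F(r-v)\le3V(v)/2$. As $V$ is even,
$$\int_{-J}^J\frac1V\le\frac3\kappa\int_0^J\frac{dv}{\bar F(r-v)}\le\frac3\kappa\{(J-1)+2J\}\le\frac9{H_\kappa}.$$
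Using $\langle S\rangle\le\kappa$, we conclude that
$$L_\kappa\ge\frac{2J\,(4/49)}{\kappa\,(9/H_\kappa)^2}=\frac{8H_\kappa}{3969}\ge\frac{H_\kappa}{500}.\qquad\square$$

**Proof of Theorem 3.4.** As in Efron (1969), condition on the magnitudes $|u_j|$, leaving independent fair signs. All bounds below are uniform in these magnitudes and in $\delta$.

*Step 1: a bound for polynomials.* Let $d$ be the largest degree in $x(\cdot)$. For any polynomial $\pi$ of degree at most $d$, any $z\in[0,1]$ and any real $w$,
$$\pi(w)^2+h^2\pi'(w)^2\le\frac Ck\Big(1+\frac{|w-z|}h\Big)^{2d}\sum_{|z_j-z|\le h}\pi(z_j)^2.\tag{4.9}$$
To see this, choose $d+1$ intervals of length $h/(2d+1)$ in $[z-h,z+h]\cap[0,1]$, separated by gaps of the same length. Each contains at least $k/C$ design points. Take in each the design point that minimizes $|\pi|$, and apply Lagrange's interpolation formula.

*Step 2: a deterministic inequality.* For real $z$, define
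$$D(z)=\sum_je^{-|z-z_j|/h},\qquad U(z)=\min_\mu\sum_je^{-|z-z_j|/h}\{u_j^2+(m_j-\mu)^2\},$$
and let $\bar m(z)$ be the minimizer. In this proof put $W=U/D$, so that
$$W_i=W(z_i)=T_i+\sum_jp_{ij}u_j^2.$$
Both $\log D$ and $\log U$ are Lipschitz with constant $1/h$. Thus $\log W$ is Lipschitz with constant $2/h$. Also, $W$ is constant on each side of $[0,1]$.

Let $B_*=(\sum x_ix_i'/W_i)^{-1}$ and $\ell=k\max_ix_i'B_*x_i/W_i$. For a unit vector $e$, which may depend on the magnitudes, set
$$\psi(z)=e'B_*^{1/2}x(z),\qquad b_i=\psi_iu_i/W_i.$$
Then $\sum\psi_i^2/W_i=1$. For $z\in[0,1]$, (4.9) and the Lipschitz bound give
$$\frac{\psi(z)^2+h^2\psi'(z)^2}{W(z)}\le\frac Ck\sum_{|z_j-z|\le h}\frac{\psi_j^2}{W_j}\le\frac{C\min(1,\ell)}k.\tag{4.10}$$
Maximizing over $e$ shows that $\ell\le C$. We claim that
$$\max_ib_i^2\le C\ell,\qquad \sum_ib_i^2\le1+C\ell+o(1).\tag{4.11}$$
The first bound follows from $u_i^2\le U(z_i)\le CkW_i$.

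For the second, differentiate $U$ twice, using the first-order condition for $\bar m$. The measure $U-h^2U''$ has density $2h^2D\bar m'^2$, together with a mass $2h\{u_j^2+(m_j-\bar m_j)^2\}$ at $z_j$ for each $j$. Integrate $g^2/U^2$ against this measure, where $g=\psi D$. Integration by parts leaves no boundary terms, because $D$ decays exponentially. We obtain
$$2h\sum_ib_i^2\le\int_{\mathbb R}\Big\{\frac{g^2}U+2h^2\frac{gg'U'}{U^2}-2h^2\frac{g^2U'^2}{U^3}\Big\}\le\int_{\mathbb R}\frac{g^2+h^2g'^2/2}U,$$
where the last step completes the square. Since $h|D'|\le D$, it follows that
$$\sum_ib_i^2\le\frac1{2h}\int_{\mathbb R}\frac{(D+h|D'|)\psi^2+Dh^2\psi'^2}W.\tag{4.12}$$

Let $\rho(z)$ be the distance from $z$ to $\{0,1\}$. Outside $[0,1]$ we have $D\le Cke^{-\rho/h}$. By (4.9) at the nearer endpoint, this region contributes at most $C\ell$ to (4.12).

Inside $[0,1]$, consider first the term in $\psi'$. It vanishes if $\psi$ is constant. Otherwise let $\zeta(z)$ be the distance from $z$ to the real parts of the roots of $\psi$. Then $|\psi'|\le d|\psi|/\zeta$, so (4.10) gives
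$$h^2\psi'^2/W\le C(\ell/k)\min(1,h^2/\zeta^2).$$
As $D\le Ck$, this term also contributes at most $C\ell$.

For the remaining term, (D) gives, uniformly at almost every $z\in[0,1]$,
$$D/k\le2f(z)+o(1),\qquad hD'/k=f(z)\big(e^{-z/h}-e^{-(1-z)/h}\big)+o(1).$$
The two exponentials contribute at most $C\ell$, by (4.10). It remains to show that $n\int_0^1f\psi^2/W\le1+o(1)$.

We have $|(\psi^2/W)'|\le3h^{-1}(\psi^2+h^2\psi'^2)/W$. By (4.10), the oscillation of $\psi^2/W$ on a cell is at most $C\varepsilon k^{-1}\sum\psi_j^2/W_j$, where the sum runs over points within $h$ of the cell. Each cell has at most $C\varepsilon k$ points, and each $j$ occurs for at most $C/\varepsilon$ cells. Hence, by (D),
$$n\int_0^1f\psi^2/W\le(1+o(1))\Big(\sum_i\psi_i^2/W_i+C\varepsilon\Big).$$
Letting $\varepsilon\to0$ proves (4.11).

*Step 3: replacing $\hat V_i$ by $W_i$.* Apply (4.9) to $x(\cdot)'\delta-\bar m_i$. Using (4.1), and $p_{ij}\ge1/(Ck)$ for $|z_j-z_i|\le h$, we get
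$$p_{ij}(m_j-\bar m_i)^2\le CT_i/k\quad\text{for all }i,j.\tag{4.13}$$
The conditional variances of $G_i$ and $\bar u_i$ are therefore at most $CW_i^2/k$ and $CW_i/k$. By Hoeffding's inequality, with probability at least $1-4/n$,
$$\max_i|G_i|/W_i\le C\sqrt{(\log n)/k},\qquad \max_i\bar u_i^2/W_i\le C(\log n)/k.$$
On this event, (4.2) gives $\max|\hat V_i/W_i-1|\to0$. Consequently $\hat\ell/\ell\to1$ and $\Lambda=B_*^{-1/2}\hat BB_*^{-1/2}\to I$. It also gives
$$\sum_i\frac{\psi_iu_i}{\hat V_i}=\sum_ib_i-2\sum_i\frac{b_iG_i}{W_i}+O\Big(\frac{\log n}k\sum_i|b_i|\Big).\tag{4.14}$$
By (4.11), $\sum|b_i|\le C\sqrt n$. The remainder therefore tends to zero by (H).

The middle sum is a quadratic form in the signs. Its off-diagonal part has mean zero and variance at most $C\sum b_i^2/k\le C/k$. By (4.13), its diagonal part is bounded by
$$\frac Ck\sum_i\frac{|b_i||u_i|}{\sqrt{W_i}}\le\frac Ck\Big(\sum_i\frac{u_i^2}{W_i}\Big)^{1/2}.$$
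On an interval $I$ of length $h$, each $W_i$ is at least $(Ck)^{-1}\sum_{z_j\in I}u_j^2$. Covering $[0,1]$ by such intervals gives $\sum u_i^2/W_i\le Cn$. So the diagonal part is $O(\sqrt n/k)=o(1)$.

Apply (4.14) to each coordinate vector $e$. This shows that
$$\xi:=B_*^{1/2}\sum_ix_iu_i/\hat V_i=B_*^{1/2}\sum_ix_iu_i/W_i+o_p(1)=O_p(1).$$
Now take $e=B_*^{1/2}a/|B_*^{1/2}a|$. Then
$$t=\frac{e'\Lambda\xi}{(e'\Lambda e)^{1/2}}=\sum_ib_i+o_p(1).$$

*Step 4: conclusion.* Since $\sum b_i^2\le C$, Hoeffding's inequality gives (3.6).

For (3.7), magnitudes with $\ell>2\eta_n$ give the event $\hat\ell\le\eta_n$ conditional probability at most $4/n$. For all other magnitudes, (4.11) gives $\max b_i^2\to0$ and $\sum b_i^2\le1+o(1)$. By Lindeberg's theorem, every subsequential limit law of $\sum b_i$ is then a centred normal law with variance at most one. Integrating over the magnitudes proves (3.7). □

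## 5. Applications

### 5.1 Alternating variances

The constants in (3.5) are crude, but the failure can occur at moderate $\kappa$. Take the uniform kernel on $[-1/2,1/2]$. Let $S$ have period $2/3$ and alternate between $\kappa$ and 1 on intervals of equal length. Put $\theta=(\kappa-1)/(\kappa+1)$.

A window covers one and a half periods, so the smoothed variance is lowest where the true variance is high. Precisely, $V/\langle S\rangle$ is uniformly distributed over $[1-\theta/3,1]$ where $S=\kappa$, and over $[1,1+\theta/3]$ where $S=1$. Hence
$$\langle S\rangle\langle S/V^2\rangle=\frac{1+\theta^2/3}{1-\theta^2/9},\qquad \langle S\rangle\langle1/V\rangle=\frac3{2\theta}\log\frac{3+\theta}{3-\theta}.$$

Suppose the two standard deviations differ by a factor of three, so that $\kappa=9$. These quantities are then 1.306 and 1.025. By (4.5), GLS reports a variance about 2% below that of LS, while its asymptotic variance is about 24% above it. The nominal 5% test has limiting rejection probability of about 8.3%. By Theorem 3.2, neither failure can occur with the double exponential kernel, whatever the period.

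### 5.2 Errors without a variance

The estimator (2.1) uses no preliminary LS residuals, so it can remain useful when LS is inconsistent. In the setting of Theorem 3.4, fix $\delta$ and take $h\propto n^{-1/5}$. Suppose that for some $0<\alpha<2$,
$$w^{-\alpha}/C\le P(|u_i|>w)\le Cw^{-\alpha}\quad\text{for all } i \text{ and all } w\ge1.$$
Put $\nu=k^{2/\alpha-1}$, and let $W_i$ be as in the proof of that theorem.

Partition $[0,1]$ into intervals of length about $h$. With probability tending to one, each contains an error of magnitude at least $(k/(C\log n))^{1/\alpha}$. Thus $\min W_i\ge\nu/(C\log^{2/\alpha}n)$.

In the other direction, $E\min(1,su_j^2)\le Cs^{\alpha/2}$ for $s>0$. So (4.1) gives
$$P\Big(\sum_jp_{ij}u_j^2>\lambda\nu\Big)\le C\sum_j\Big(\frac{p_{ij}}{\lambda\nu}\Big)^{\alpha/2}\le C\lambda^{-\alpha/2}.$$
The median of the $W_i$ is therefore $O_p(\nu)$. By (D) and compactness, for every unit vector $e$ we have $|e'x_i|\ge1/C$ at three quarters or more of the design points. It follows that
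$$\hat B=O_p(\nu/n),\qquad \hat\ell=O_p(h\log^{2/\alpha}n)=o_p(1).$$

Theorem 3.4 now shows that $\hat\delta-\delta=O_p(\sqrt{\nu/n})$. It also shows that the ordinary interval $a'\hat\delta\pm1.96(a'\hat Ba)^{1/2}$ has asymptotic coverage of at least 95%. For independent standard Cauchy errors, LS is inconsistent, while the error of kernel GLS is $O_p(n^{-1/10})$. Median regression converges faster in that case. The point here is that the usual GLS interval stays valid although the conditional variance does not exist.
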